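\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathsf C}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Dependent matrix elements. The limiting eigenvalue densities of sign matrices,\\ and of matrices with any centered bounded element distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The bonds of a disordered material or of a network often take only a few values, but they need not be independent. This raises the question of how far the distribution of the elements of a large matrix restricts its spectrum. Consider real $N\times N$ random matrices $X$ with zero diagonal, in which every pair $(X_{ab},X_{ba})$ has a given centered, compactly supported law, with variance $1$ and correlation $\tau$. Any dependence between different pairs is allowed. We prove that the large $N$ limits of the averaged eigenvalue density of $X/\sqrt N$ are exactly the conjugation invariant probability measures of mean zero with $\langle(\mathrm{Re}\,\lambda)^2\rangle\le(1+\tau)/2$ and $\langle(\mathrm{Im}\,\lambda)^2\rangle\le(1-\tau)/2$. In particular, every law on the real line with mean zero and variance at most one is the limiting density of symmetric sign matrices, which can even be chosen with triplewise independent signs. The classification follows from an approximation theorem in operator norm. Any finite family of traceless real matrices, repeated along the diagonal and completed by a block of size $o(N)$, can be rotated close to a family of normalized matrices whose elements follow any prescribed centered, compactly supported, transposition invariant law with the same covariance. No rate of convergence is obtained.
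\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The spectral theory of large random matrices began with signs. Wigner \cite{W55} found the semicircle law for symmetric matrices with zero diagonal and independent off-diagonal elements $\pm1/\sqrt N$. He then showed that the limit of the Averaged Eigenvalue Density (AED) depends on the distribution of the elements only through their variance \cite{W58}. For non-symmetric matrices the semicircle is replaced by an ellipse, which depends also on the correlation between an element and its transpose \cite{NO}.

For independent elements, the distribution thus shows up only in the finite size corrections \cite{KKP}. Dhesi and Ausloos \cite{DA} (hereafter DA) studied the $1/N$ correction for Wigner's sign ensemble by the replica method. They attributed the difference from the Gaussian Orthogonal Ensemble (GOE) to the loss of degrees of freedom caused by binary elements. Having networks and materials in mind, they asked what happens for unequal probabilities, for matrices with more structure, for several types of disorder, and for non-symmetric matrices.

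In a structured matrix the elements are dependent, and then even the leading order is unknown. The underlying question is what the distribution of the elements, by itself, imposes on the spectrum. Take the example of DA. For $N=2$ the AED of a sign matrix consists of two delta peaks, and for independent signs the peaks merge into a semicircle as $N$ grows. Can dependent signs instead keep three prescribed peaks, or a skewed band with gaps? Counting gives no reason to expect so. There are only $2^{N(N-1)/2}$ symmetric sign matrices, whereas a GOE matrix has a density close enough to a given sum of peaks with probability below $e^{-CN^2}$, for any $C$ \cite{BAG}.

Several special densities are known to occur. Conference matrices give two equal peaks \cite{Paley}. Steiner systems give two peaks with weights tending to $1/K$ and $1-1/K$, for integer $K$ \cite{GS,FMT}; see \cite{FJ} for further families. Toeplitz and Hankel matrices give particular unbounded densities \cite{BDJ}. Soloveychik, Xiang and Tarokh \cite{SXT} obtained the semicircle from circulant sign matrices, as a partial answer to the inverse spectral problem. Dong and Rudelson \cite{DR} and Alexeev, Jasper and Mixon \cite{AJM} constructed well conditioned sign matrices of every large order, the latter authors with asymptotically equal singular values. Similarity to a complex matrix with elements of equal modulus was studied in \cite{CCGH}. We know of no published description of all possible densities, even for unbiased symmetric signs.

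The present paper gives this description for every centered, compactly supported distribution of the elements, with or without matrix symmetry. The diagonal is taken to be zero. If the elements have variance $1$ and transposed elements have correlation $\tau$, a limiting AED $\mu$ must be invariant under complex conjugation and must obey the sum rules
\begin{equation}\label{rules}
\int\lambda\,d\mu=0,\qquad
\int(\mathrm{Re}\,\lambda)^2d\mu\le\frac{1+\tau}2,\qquad
\int(\mathrm{Im}\,\lambda)^2d\mu\le\frac{1-\tau}2 .
\end{equation}
Theorem~\ref{thm2} shows that {\it there is no other constraint}. Wigner's universality therefore has a counterpart without independence: the limit is no longer unique, but the set of possible limits still depends only on the second moments.

This is deduced from Theorem~\ref{thm1}, which concerns any finite family of traceless real matrices, not necessarily commuting or normal. After repetition along the diagonal, and up to a block of size $o(N)$, one rotation brings the family arbitrarily close in operator norm to matrices with any prescribed centered, bounded, transposition invariant joint law of the elements. The only condition is that the covariances agree.

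The proof combines several classical devices. The geometry in Lemma~\ref{super} adapts Wilson's way of unfolding a multiple covering of a complete graph \cite{Wilson}. The Hadamard rotation of each fiber is that of the Steiner construction \cite{GS,FMT}. The use of a dense subgroup recalls the universality of the Hadamard and Toffoli gates \cite{Shi}. Lemma~\ref{gauss} uses the quadratic phases of mutually unbiased bases \cite{WF} and functions constant on lines \cite{Dillon}. The last step is a random rounding, as in \cite{AJM}. The main new point is that rotations of a repeated matrix can approximately simulate {\it any orthogonal transformation of the list of its elements}.

The plan is as follows. Section~\ref{sec2} defines the ensembles and derives Eq.~(\ref{rules}). Section~\ref{sec3} sets up a superposition technique. It is used in Section~\ref{sec4} to prescribe the elements up to sign, and the signs are fixed in Section~\ref{sec5}. The two theorems are proved in Sections~\ref{sec6} and~\ref{sec7}. Section~\ref{sec8} comments on their consequences for sign matrices, and Section~\ref{sec9} concludes.

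\section{Matrix ensembles and sum rules}\label{sec2}

An {\it array} of order $m$ is a family $A=(A^1,\dots,A^k)$ of real $m\times m$ matrices. Its norm $\|A\|$ is the largest of their operator norms. Direct sums, tensor products with an identity matrix, and conjugations act on all $k$ matrices at once. The {\it bond} from $a$ to $b$ is the vector
\begin{equation}
A_{ab}=(A^1_{ab},\dots,A^k_{ab};\,A^1_{ba},\dots,A^k_{ba})\in\R^{2k}.
\end{equation}
Thus $A_{ba}=A_{ab}^*$, where $*$ exchanges the two halves of a vector.

We call $B$ a {\it model} of $A$, with scale $c>0$, if
\begin{equation}
B=c\,O(A\otimes I_n)O^T
\end{equation}
for some $n$ and some orthogonal matrix $O$. A model of a model is a model. The {\it covariance} of $A$ is the $2k\times2k$ matrix
\begin{equation}
\Cov(A)=\frac1m\sum_{a,b}A_{ab}A_{ab}^T .
\end{equation}
Its entries are the normalized traces of the products $A^l(A^{l'})^T$ and $A^lA^{l'}$. Hence a model has covariance $c^2\Cov(A)$, and all its bonds lie in the range of $\Cov(A)$.

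A {\it bond law} is a probability measure $\nu\ne\delta_0$ on $\R^{2k}$ which is compactly supported, centered, and invariant under $*$. Put $\Cov(\nu)=\int ww^Td\nu(w)$. A {\it $\nu$-ensemble} is a random array $X$ with zero diagonal in which every bond $X_{ab}$, $a\ne b$, has law exactly $\nu$. No independence is assumed. Unbiased symmetric signs correspond to $k=1$ and $\nu$ uniform on $\pm(1,1)$.

For $k=1$ and order $N$, let $\mu_X$ be the empirical distribution of the eigenvalues of $X/\sqrt N$. The AED is $\rho_N=\E\mu_X$. We normalize
\begin{equation}\label{norm}
\Cov(\nu)=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad -1\le\tau\le1 ,
\end{equation}
so that $\tau=1$ is the symmetric case. Let $\mathcal M_\tau$ be the set of conjugation invariant probability measures on $\mathbb C$ obeying Eq.~(\ref{rules}). It is weakly compact, since bounded second moments give tightness and uniform integrability of $\lambda$.

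We claim that
\begin{equation}\label{nec}
\rho_N\in\mathcal M_\tau\quad\text{for every $\nu$-ensemble and every $N$.}
\end{equation}
Conjugation invariance and the first sum rule hold because $X$ is real and traceless. In an orthonormal basis of $\mathbb C^N$ which makes $X$ triangular, the numbers $\mathrm{Re}\,\lambda_i$ are the diagonal elements of $(X+X^T)/(2\sqrt N)$. So $\sum_i(\mathrm{Re}\,\lambda_i)^2$ is at most the squared Frobenius norm of this matrix, whose mean is $(N-1)(1+\tau)/2$. The imaginary parts are treated with $X-X^T$.

For the converse we use three published results. A Hadamard matrix of order $r$ is a matrix $H$ with elements $\pm1$ and $HH^T=rI$. Powers of $2$ are Hadamard orders, and so are products of Hadamard orders.
\begin{itemize}
\item[(F1)] For every integer $d\ge1$ and every $\gamma\in(0,1)$, the interval $[(1-\gamma)x,x]$ contains a Hadamard order divisible by $d$ once $x$ is large. Indeed, $p+1$ is a Hadamard order for each prime $p\equiv-1\pmod{4d}$ \cite{Paley}, and the prime number theorem for progressions applies.
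\item[(F2)] Fix signs $\sigma_{ab}=\sigma_{ba}$, $1\le a\ne b\le M$. Every sufficiently large finite field $F$ with $|F|\equiv1\pmod4$ contains distinct $\alpha_1,\dots,\alpha_M$ with $\chi(\alpha_a-\alpha_b)=\sigma_{ab}$, where $\chi$ is the quadratic character. This is the universality of Paley graphs, a consequence of Weil's bound \cite{BT}.
\item[(F3)] A matrix $\Delta$ with independent centered elements satisfies \cite{Latala}
\[
\E\|\Delta\|\le C\Big[\max_i\Big(\sum_j\E\Delta_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E\Delta_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E\Delta_{ij}^4\Big)^{1/4}\Big]
\]
with an absolute constant $C$.
\end{itemize}

\section{Superposition technique}\label{sec3}

The basic operation is to take many copies of an array, sort their indices into groups, and rotate each group by a normalized Hadamard matrix. A first use of it removes the diagonal.

\begin{lemma}\label{diag}
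An array of traceless matrices has a model with scale $1$ and zero diagonal.
\end{lemma}

\begin{proof}
Let $m$ be the order of $A$, and take a Hadamard matrix $H$ of order $r$ divisible by $m$. Take $r$ copies of $A$. For $a\in\mathbb Z/m\mathbb Z$, form a group from the index $a+p$ of copy $p$, for $p=1,\dots,r$. The block on this group is diagonal, and it contains each diagonal bond of $A$ equally often. After conjugation by $H/\sqrt r$ on every group, each diagonal bond is the average of those of $A$, which is zero.
\end{proof}

The next lemma lets us decide, separately for each pair of indices, which bonds of several arrays are added together. Write $[m]=\{1,\dots,m\}$, and let $\mathcal P$ be the set of two-element subsets of $[m]$.

\begin{lemma}\label{super}
Let $W^{(1)},\dots,W^{(r)}$ be arrays of order $m\ge2$ with zero diagonal, where $r$ is a Hadamard order. Let $K$ be a finite field of characteristic $2$ with $|K|\ge m$. For each $e\in\mathcal P$ let $c_e:[r]\to K$ be any map. Let $H$ be a Hadamard matrix of order $T=r|K|^{|\mathcal P|-1}$.

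Then $\bigoplus_pW^{(p)}$ has a model $Y$ indexed by $[m]\times K^{\mathcal P}\times[T]$ with the following bonds. They vanish between indices with the same first coordinate. For $e=\{a,b\}\in\mathcal P$,
\begin{equation}\label{sup}
Y_{(a,x,s),(b,x',s')}=\sum_{p:\ c_e(p)=x_e+x'_e}H_{\omega_ps}H_{\omega_ps'}\,W^{(p)}_{ab},
\end{equation}
where the row indices $\omega_p$ are distinct and do not depend on $s,s'$.
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{z\in K^{\mathcal P}:\sum_fz_f=0\}$, and index the rows of $H$ by $[r]\times\mathcal Z$. For each $f\in\mathcal P$ choose $g_{1,f},\dots,g_{m,f}\in K$ so that, for $a\ne b$,
\[
g_{a,f}=g_{b,f}\iff\{a,b\}=f .
\]
Put $\theta_{a,f}(p)=c_f(p)$ if $a=\min f$, and $\theta_{a,f}(p)=0$ otherwise.

Take one copy of $W^{(p)}$ for every $(p,z,y)\in[r]\times\mathcal Z\times K^{\mathcal P}$. Rename the index $a$ of that copy as $(a,x,(p,z))$, where
\[
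x_f=y_f+g_{a,f}z_f+\theta_{a,f}(p),\qquad f\in\mathcal P .
\]
This renaming is a bijection. The indices $(a,x,(p,z))$ and $(b,x',(p',z'))$ belong to the same copy exactly when $(p,z)=(p',z')$ and
\begin{equation}\label{same}
x_f+x'_f=(g_{a,f}+g_{b,f})z_f+\theta_{a,f}(p)+\theta_{b,f}(p)\quad\text{for all }f .
\end{equation}
Bonds with $a=b$ vanish, because the diagonals do.

Let $e=\{a,b\}\in\mathcal P$, and fix $x,x',p$. For $f=e$, Eq.~(\ref{same}) reads $x_e+x'_e=c_e(p)$. For $f\ne e$ it determines $z_f$, and then the condition $z\in\mathcal Z$ determines $z_e$. The $T\times T$ block between the groups $(a,x)$ and $(b,x')$ is therefore diagonal. It contains the bond $W^{(p)}_{ab}$ at one position $\omega_p=(p,z)$ for each $p$ with $c_e(p)=x_e+x'_e$, and zeros elsewhere. Conjugate every group by $H/\sqrt T$ and multiply by $T$.
\end{proof}

For $e=\{a,b\}$ and $c\in K$, the {\it slot} $(e,c)$ is the set of index pairs $\{(a,x,s),(b,x',s')\}$ with $x_e+x'_e=c$. We say that it receives the bonds $W^{(p)}_{ab}$ with $c_e(p)=c$. All slots have the same number $S$ of pairs. An index with first coordinate $a$ has exactly a fraction $1/|K|$ of its partners with first coordinate $b$ in each slot $(e,c)$.

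Two cases of Eq.~(\ref{sup}) will be needed. Suppose that a slot receives one bond $w$ and otherwise only zeros. Then all its bonds are $\pm w$. Suppose instead that it receives two bonds $w,w'$ and otherwise only zeros. Then half of its bonds are $\pm(w+w')$ and half are $\pm(w-w')$, because two distinct rows of $H$ agree in half of their positions.

\section{Prescribing the bonds up to sign}\label{sec4}

Let $u=(u_1,\dots,u_n)$ be a list of vectors of $\R^{2k}$. Repetitions and zero vectors are allowed. An array $B$ with zero diagonal has {\it classes} $E_1,\dots,E_n$ with values $u$ if the following hold. The $E_i$ are nonempty sets of ordered pairs of distinct indices, and no unordered pair occurs twice among them. For $(a,b)\in E_i$ one has $B_{ab}=\pm u_i$. The bonds on all unordered pairs which do not occur are zero. If moreover the classes have equal sizes, we say that $B$ {\it carries} $u$.

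An $n\times n$ matrix $G$ acts on lists by $(Gu)_i=\sum_jG_{ij}u_j$. For $n\ge5$, let $\mathcal G_n$ be the group generated by the signed permutation matrices and the involution
\begin{equation}\label{gate}
G_0=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}\oplus I_{n-4}.
\end{equation}
This group is dense in $O(n)$; see the Appendix.

\begin{lemma}\label{lists}
If $B$ carries $u$ and $G\in\mathcal G_n$, then some model of $B$ carries $Gu$.
\end{lemma}

\begin{proof}
Signed permutations require no change of $B$, so it suffices to treat $G_0$.

We first describe one {\it round}. It applies to an array $B$ of order $m$ with classes $E_i$, of possibly unequal sizes. By (F1), choose a Hadamard order $r$ divisible by $2\,m!$. Let $W^{(1)},\dots,W^{(r)}$ run through the $m!$ relabelings of $B$, each taken $r/m!$ times, with their relabeled classes. A given ordered pair $(a,b)$ then belongs to class $i$ in exactly
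\begin{equation}\label{count}
\frac{r|E_i|}{m(m-1)}
\end{equation}
of these arrays. This number is even.

Apply Lemma~\ref{super} with $|K|\ge r$, so that enough slots are available. Bonds belonging to no class are zero, and may be sent anywhere. The other bonds over $e$ are distributed among the slots by one of three rules, chosen class by class. Only bonds with the same orientation are paired, and different pairs or single bonds get different slots. Put $L=rS$.
\begin{itemize}
\item[(a)] Each bond of class $i$ is placed alone. This gives a class of size $L|E_i|$ with value $u_i$.
\item[(b)] The bonds of class $i$ are placed two by two. This gives a class of size $L|E_i|/4$ with value $2u_i$, together with zero bonds which we leave unclassified.
\item[(c)] If $|E_i|=|E_j|$, each bond of class $i$ is placed with one of class $j$. This gives two classes of size $L|E_i|/2$, with values $u_i+u_j$ and $u_i-u_j$.
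\end{itemize}
The new pairs inherit the orientation of the bonds received by their slot. The result of a round is a model of $B$ with zero diagonal.

Now let all classes have size $|E|$. In a first round use (c) on the classes $1,2$ and on the classes $3,4$, and use (a) on the others. In a second round use (c) on the values $u_1+u_2,\,u_3+u_4$ and on the values $u_1-u_2,\,u_3-u_4$, and use (b) on the others. If $L,L'$ are the factors of the two rounds, all $n$ classes now have size $LL'|E|/4$. Up to order, their values form the list $2G_0u$. Divide the array by $2$.
\end{proof}

A last round fills almost all positions of the matrix.

\begin{lemma}\label{dense}
Let $B\ne0$ be an array with zero diagonal. Let $\mathcal V$ be a finite list of vectors such that $\sum_{v\in\mathcal V}vv^T$ is a positive multiple of $\Cov(B)$, and let $0<\gamma<1$. Then $B$ has a model $Y$ with zero diagonal, of some order $M$, with a set of ``occupied'' pairs of indices such that:
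\begin{itemize}
\item[(i)] each index belongs to at least $(1-\gamma)M$ occupied pairs;
\item[(ii)] each occupied pair has an orientation $(a,b)$ for which $Y_{ab}$ is within distance $\gamma$ of $\pm v$, for some $v\in\mathcal V$;
\item[(iii)] all other bonds vanish.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m_0$ be the order of $B$. Choose a multiple $n$ of the length of $\mathcal V$ with $n\ge\max\{5,m_0(m_0-1)\}$. Let $u$ be the list of all $B_{ab}$, $a\ne b$, completed with zeros to length $n$.

A direct sum of $2n$ copies of $B$ carries $u$. Indeed, orient the pairs by $a<b$ in $n$ of the copies and by $a>b$ in the other $n$. This gives a class of size $n$ for each ordered pair of indices of $B$. There are more than $n^2$ pairs joining different copies, and they supply the remaining classes, of value zero.

Repeat $\mathcal V$ to get a list $v$ of length $n$. After rescaling $B$ we have $\sum_iu_iu_i^T=\sum_iv_iv_i^T$. The $n\times2k$ matrices with rows $u_i$ and $v_i$ thus have the same Gram matrix of columns, so $v=Ou$ for some $O\in O(n)$. By density and Lemma~\ref{lists}, some model $B'$ carries a list whose terms are within $\gamma$ of those of $v$. Taking a direct sum of copies, we may assume that $B'$ has order $m\ge2/\gamma$.

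Perform one more round on $B'$, using rule (a) only. By Eq.~(\ref{count}), the number of slots required over each $e$ is $\vartheta r$, where $\vartheta>0$ depends only on $B'$. By (F1), we can choose $K$ large, and a Hadamard order $r$ divisible by $2\,m!$, with
\[
(1-\gamma/2)|K|\le\vartheta r\le|K| .
\]
Declare the pairs in the $\vartheta r$ slots used over each $e$ to be occupied. In every row their proportion is $(1-1/m)\vartheta r/|K|\ge1-\gamma$.
\end{proof}

\section{Prescribing the signs}\label{sec5}

Lemma~\ref{dense} cannot distinguish a bond from its negative, so it cannot yet produce a skewed law. The following construction removes an arbitrary pattern of signs $\sigma_{ab}$. It uses several models of the same array.

Let $Y^{(1)},\dots,Y^{(h)}$ be models of $A$ with zero diagonal, all of the same order $M$ and the same scale, and suppose that
\begin{equation}\label{zero}
Y^{(1)}+\dots+Y^{(h)}=0 .
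\end{equation}
Let $\sigma_{ab}=\sigma_{ba}$ be any signs. Take a large prime $q\equiv-1\pmod h$, and let $F$ be the field with $q^2$ elements. Regard $F$ as a plane over $\mathbb F_q$. Give each of its $q+1$ lines $\ell$ through the origin a type $t(\ell)\in[h]$, using all types equally often. Put
\begin{equation}
\varphi_{ab}(s)=\sum_{\ell\ni s}Y^{(t(\ell))}_{ab},\qquad s\in F .
\end{equation}
By Eq.~(\ref{zero}), $\varphi_{ab}(0)=0$. For $s\ne0$ we have $\varphi_{ab}(s)=Y_{ab}^{(t(s))}$, where $t(s)$ is the type of the line through $s$.

By (F2), choose $\alpha_a,\beta_a\in F$ with $\chi(\alpha_a-\alpha_b)=\sigma_{ab}$ and $\chi(\beta_a-\beta_b)=1$ for $a\ne b$. For $x=(x_1,x_2)\in F^2$ put
\[
\kappa_{ab}(x)=\frac{x_1^2}{\alpha_a-\alpha_b}+\frac{x_2^2}{\beta_a-\beta_b}.
\]
Also choose orthogonal matrices $U_1,\dots,U_M$, indexed by $F^2$, such that all elements of $U_a^TU_b$, $a\ne b$, are at most $q^{-3/2}$ in modulus. Independent Haar matrices do this for large $q$, since each element violates the bound with probability at most $2e^{-q/2}$.

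Define two arrays on $[M]\times F^2\times F$. Both vanish when the first coordinates agree, and for $a\ne b$,
\begin{align}
Z_{(a,x,z),(b,x',z')}&=\sigma_{ab}\,\varphi_{ab}\big(z-z'-\kappa_{ab}(x-x')\big),\label{Z}\\
Z'_{(a,x,z),(b,x',z')}&=q\,(U_a^TU_b)_{xx'}\,Y^{(1)}_{ab}.\label{Zp}
\end{align}
Exchanging the two indices in Eq.~(\ref{Z}) changes the sign of the argument, and $\varphi_{ba}(-s)=\varphi_{ab}(s)^*$. Thus $Z$ is indeed an array. The bonds of $Z'$ are $O(q^{-1/2})$.

\begin{lemma}\label{gauss}
The array $Z+Z'$, of order $Mq^6$, is a model of $A$. Its scale is $q^3$ times that of the $Y^{(t)}$.
\end{lemma}

\begin{proof}
Each block $(a,b)$ of $Z$ is a convolution on $F^2\times F$. All blocks are therefore diagonalized by the same Fourier basis. Let $\psi(s)=\exp(2\pi i\,\mathrm{tr}(s)/q)$, with $\mathrm{tr}$ the trace from $F$ to $\mathbb F_q$. At frequency $(\eta,\xi)\in F^2\times F$, the block becomes the vector
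\begin{equation}\label{fourier}
\sigma_{ab}\Big[\sum_{s\in F}\varphi_{ab}(s)\psi(\xi s)\Big]\Big[\sum_{x\in F^2}\psi\big(\xi\kappa_{ab}(x)+\eta\cdot x\big)\Big].
\end{equation}

The first bracket is $q$ times the sum of $Y_{ab}^{(t(\ell))}$ over the lines $\ell$ on which $\mathrm{tr}(\xi s)$ vanishes. For $\xi=0$ this is zero, by Eq.~(\ref{zero}). For $\xi\ne0$ there is exactly one such line $\ell_\xi$.

For $\xi\ne0$, the second bracket is a product of two Gauss sums. Recall that, for $\zeta\ne0$,
\[
\sum_{y\in F}\psi(\zeta y^2+\zeta'y)=\mathfrak g\,\chi(\zeta)\,\psi\big(-\zeta'^2/(4\zeta)\big),\qquad \mathfrak g^2=\chi(-1)|F|=q^2 .
\]
The bracket is therefore $q^2\sigma_{ab}\,d_a\overline{d_b}$, where $d_a=\psi\big(-(\eta_1^2\alpha_a+\eta_2^2\beta_a)/(4\xi)\big)$. The two factors $\sigma_{ab}$ cancel, and Eq.~(\ref{fourier}) equals
\[
q^3\,d_a\,Y^{(t(\ell_\xi))}_{ab}\,\overline{d_b}.
\]
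Hence at each frequency with $\xi\ne0$, the array $Z$ is unitarily similar to some $q^3Y^{(t)}$. It vanishes at the frequencies with $\xi=0$, that is, on the functions independent of $z$.

The array $Z'$ acts only on those functions, and there it is orthogonally similar to $q^3Y^{(1)}\otimes I_{q^4}$. So $Z+Z'$ is unitarily similar to $q^3c\,A\otimes I$, where $c$ is the scale of the $Y^{(t)}$.

Finally, unitarily similar real arrays are orthogonally similar. A unitary intertwiner $U$ also intertwines the transposes. So does the real matrix $\mathrm{Re}\,U+y\,\mathrm{Im}\,U$, which is invertible for some real $y$. The orthogonal factor of its polar decomposition is the required intertwiner.
\end{proof}

\section{Ensembles with prescribed bonds and prescribed structure}\label{sec6}

\begin{theorem}\label{thm1}
Let $\nu\neq\delta_0$ be a centered, compactly supported, $*$-invariant law on $\R^{2k}$. Let $A$ be an array of $k$ traceless real matrices with $\Cov(A)=\Cov(\nu)$. Then there are $\nu$-ensembles $X_N$ of every order $N$, with laws invariant under relabeling of the indices, such that
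\begin{equation}\label{main}
\E\,\Big\|\frac{X_N}{\sqrt N}-O_N\big[(A\otimes I_{n_N})\oplus R_N\big]O_N^T\Big\|\longrightarrow0 .
\end{equation}
Here $O_N$ is a random orthogonal matrix, and $R_N$ is a random array of order $o(N)$ with $\|R_N\|\le\|A\|$. The block $R_N$ is absent for infinitely many $N$. Moreover, the empirical distribution of the bonds of $X_N$ tends weakly to $\nu$, in probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{diag}, we may assume that $A$ has zero diagonal. Let $m$ be its order. Put $\Cov=\Cov(\nu)$, and let $\mathcal R$ be its range. This space contains the support of $\nu$ and the bonds of all models of $A$. Inverses below are taken on $\mathcal R$. Choose $\Lambda\ge1$ with $|w|\le\Lambda$ and $|\Cov^{-1}w|\le\Lambda$ on the support of $\nu$. Fix a small $\delta>0$ and put $\gamma=\delta/(3\Lambda)$. Implied constants depend only on $A$ and $\nu$.

\smallskip\noindent{\it Step 1. Cutting $\nu$ into equal parts.}
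Write $\nu$ as the law of a bounded Borel function $f$ on $[0,1]$. For $h$ a power of $2$, let $\nu_t$ be the law of $f$ on the $t$-th interval of length $1/h$, and let $v_t$ be its mean. Then $\nu=h^{-1}\sum_t\nu_t$ and $\sum_tv_t=0$.

As $h\to\infty$, the step function with values $v_t$ tends to $f$ in $L^2$. Hence $\Cov_h=h^{-1}\sum_tv_tv_t^T$ tends to $\Cov$. Put $v'_t=\Cov^{1/2}\Cov_h^{-1/2}v_t$. For a large enough $h\ge m$,
\begin{equation}\label{parts}
\sum_tv'_t=0,\qquad \frac1h\sum_tv'_tv'^T_t=\Cov,\qquad |v'_t-v_t|\le\gamma,\qquad \frac1h\sum_t\int|w-v_t|^2d\nu_t\le\delta .
\end{equation}

\smallskip\noindent{\it Step 2. An exact model.}
Let $H$ be a Hadamard matrix of order $h$, and put $D_t=\mathrm{diag}(H_{1t},\dots,H_{mt})$. Define
\[
B^{(t)}=\bigoplus_{\pi}D_{\pi(t)}AD_{\pi(t)},\qquad t\in[h],
\]
where $\pi$ runs over the permutations of $[h]$. Each $B^{(t)}$ is a model of $A$ with scale $1$. Their sum is zero, because the rows of $H$ are orthogonal and $A$ has zero diagonal.

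Regard $B=(B^{(1)},\dots,B^{(h)})$ as one array of $hk$ matrices. Its bonds are $h$-tuples of vectors of $\R^{2k}$. If vectors $w_1,\dots,w_h$ sum to zero, then averaging over $\pi$ gives
\begin{equation}\label{perm}
\big\langle w_{\pi(t)}w_{\pi(t')}^T\big\rangle_\pi=\Gamma_{tt'}\,\frac1h\sum_jw_jw_j^T,\qquad
\Gamma_{tt'}=\begin{cases}1,&t=t',\\-1/(h-1),&t\ne t'.\end{cases}
\end{equation}
With $w_t=H_{at}H_{bt}A_{ab}$, this yields $\Cov(B)=\Gamma\otimes\Cov$. With $w_t=v'_t$, it shows that the list
\[
\mathcal V=\big((1-\delta)(v'_{\pi(1)},\dots,v'_{\pi(h)})\big)_\pi
\]
has a second moment matrix proportional to $\Gamma\otimes\Cov$.

Lemma~\ref{dense} now gives a model $(Y^{(1)},\dots,Y^{(h)})$ of $B$, of some order $M$. Its components are models of $A$ with a common scale, and they satisfy Eq.~(\ref{zero}). For each occupied oriented pair $(a,b)$, there are a sign $\sigma_{ab}$ and a permutation $\pi_{ab}$ such that
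\begin{equation}\label{close}
\big|\sigma_{ab}Y^{(t)}_{ab}-(1-\delta)v_{\pi_{ab}(t)}\big|\le2\gamma,\qquad t\in[h].
\end{equation}
Put $\sigma_{ba}=\sigma_{ab}$, and take $\sigma_{ab}=1$ on the other pairs.

Apply Lemma~\ref{gauss}, after multiplying the matrices $U_a$ by independent uniform signs. These signs ensure that $\E Z'=0$. We obtain a model
\[
\bar X=Z+Z'=c\,O(A\otimes I)O^T
\]
of order $N=Mq^6$, with a deterministic scale $c$. Take $q$ so large that the bonds of $Z'$ have length at most $\gamma$, and $q^{-2}\le\delta$.

\smallskip\noindent{\it Step 3. Rounding.}
Consider a pair of indices $(i,j)$ lying over an occupied oriented pair $(a,b)$, and orient it in the same way. If the argument $s$ of $\varphi_{ab}$ in Eq.~(\ref{Z}) is nonzero, give the pair the label $t_{ij}=\pi_{ab}(t(s))$. Give every other pair the label $0$, and orient arbitrarily the pairs not yet oriented. Put $\nu_0=\nu$ and $v_0=0$.

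In every row and column of an occupied block, the labels $1,\dots,h$ occur equally often. In a whole row, the label $0$ has proportion at most $\gamma+q^{-2}\le2\delta$. The array $Z$ vanishes on pairs with label $0$. Together with Eq.~(\ref{close}), this gives
\[
\bar X_{ij}=(1-\delta)v_{t_{ij}}+r_{ij},\qquad r_{ij}\in\mathcal R,\qquad |r_{ij}|\le3\gamma=\delta/\Lambda .
\]
Given $\bar X$, draw the bonds $X_{ij}$ on the oriented pairs independently, with laws
\begin{equation}\label{kernel}
(1-\delta)\,\nu_{t_{ij}}(dw)+\big(\delta+r_{ij}\cdot\Cov^{-1}w\big)\,\nu(dw).
\end{equation}
Put $X_{ji}=X_{ij}^*$ and $X_{ii}=0$. The second term of Eq.~(\ref{kernel}) is nonnegative, with mass $\delta$ and first moment $r_{ij}$. So Eq.~(\ref{kernel}) is a probability measure with mean $\bar X_{ij}$.

Outside the occupied blocks, $t_{ij}=0$ and $r_{ij}=0$, so this measure is $\nu$. Over an occupied block, the average of $\nu_{t_{ij}}$ is $\nu$. There the averages of $v_{t_{ij}}$ and of $Z_{ij}$ vanish, so the average of $r_{ij}$ equals that of $Z'_{ij}$. The latter has expectation zero and size $O(q^{-1/2})$. Since $\nu$ is $*$-invariant, the bond on a uniformly chosen ordered pair has law exactly $\nu$.

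After a uniform random relabeling of the indices, $X$ is therefore a $\nu$-ensemble. By conditional independence and the law of large numbers, the empirical distribution of its bonds tends to $\nu$ in probability as $q\to\infty$.

\smallskip\noindent{\it Step 4. The error.}
The variance of Eq.~(\ref{kernel}) is at most its second moment about $v_{t_{ij}}$, hence at most $\int|w-v_{t_{ij}}|^2d\nu_{t_{ij}}+4\Lambda^2\delta$. By Eq.~(\ref{parts}) and the frequencies of the labels,
\begin{equation}\label{rowvar}
\sum_j\E\big(|X_{ij}-\bar X_{ij}|^2\,\big|\,\bar X\big)=O(\delta N)\qquad\text{for every }i .
\end{equation}
The differences are bounded by $2\Lambda$, so the sum of all their fourth moments is $O(\delta N^2)$. Apply (F3), given $\bar X$, to the upper and lower triangular parts of each of the $k$ matrices. This gives
\[
\E\|X-\bar X\|=O(\delta^{1/4}\sqrt N).
\]
It remains to identify the scale. We have $\sum_{i,j}|\bar X_{ij}|^2=c^2N\Tr\Cov$ and $\E\sum_{i,j}|X_{ij}|^2=N(N-1)\Tr\Cov$. The difference is the sum of the variances, which is $O(\delta N^2)$ by Eq.~(\ref{rowvar}). Thus $c^2/N=1+O(\delta)$, and
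\begin{equation}\label{special}
\E\big\|X/\sqrt N-O(A\otimes I)O^T\big\|=O(\delta^{1/4})
\end{equation}
for $N=Mq^6$ and all large primes $q\equiv-1\pmod h$.

\smallskip\noindent{\it Step 5. All orders.}
For a general $N$, let $N'=mn$ be the first of these special orders with $N'\ge N$. For fixed $\delta$, the prime number theorem for progressions gives $d=N'-N=o(N)$. Delete the last $d$ indices of the ensemble of order $N'$. The result is a $\nu$-ensemble invariant under relabeling, and its empirical distribution of bonds still tends to $\nu$. The deletion does not increase the norm of the error.

The $d$ deleted coordinate vectors, transported by $O^T$, lie in $\R^m\otimes\mathcal F$ for some subspace $\mathcal F\subset\R^n$ of dimension $md$. The space $\R^m\otimes\mathcal F^\perp$ is thus retained. It is invariant under $A\otimes I$ and its transposes. The compression of $A\otimes I$ to the retained space is therefore orthogonally similar to $(A\otimes I_{n-md})\oplus R$, where $R$ has order at most $m^2d$ and $\|R\|\le\|A\|$.

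Finally, let $\delta$ decrease to zero sufficiently slowly with $N$. Each new value of $\delta$ may be started at one of its own special orders, where $R$ is absent.
\end{proof}

\section{The AED in the large $N$ limit}\label{sec7}

\begin{theorem}\label{thm2}
Let $\nu$ be a centered, compactly supported, $*$-invariant law on $\R^2$, normalized by Eq.~(\ref{norm}).
\begin{itemize}
\item[(i)] Every weak limit point of the AEDs of $\nu$-ensembles belongs to $\mathcal M_\tau$.
\item[(ii)] For every $\mu\in\mathcal M_\tau$ there are $\nu$-ensembles $X_N$ of all orders $N$ such that $\mu_{X_N}\to\mu$ weakly in probability, and hence $\rho_N\to\mu$. They can be taken invariant under relabeling, with $\E\|X_N\|=o(N)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Eq.~(\ref{nec}), since $\mathcal M_\tau$ is closed.

For (ii), suppose first that $\mu$ is the eigenvalue distribution of a real traceless matrix $A$ with $\Cov(A)=\Cov(\nu)$. Take the ensembles of Theorem~\ref{thm1}. The eigenvalues of non-symmetric matrices can be unstable, so their convergence needs an argument.

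Consider any sequence of samples $Q_N=X_N/\sqrt N$ along which the norm in Eq.~(\ref{main}) tends to zero. These matrices have bounded norms. Since $R_N$ is bounded and has order $o(N)$, every polynomial $f$ satisfies
\begin{equation}\label{moments}
\int f\,d\mu_{X_N}=\frac1N\Tr f(Q_N)\longrightarrow\int f\,d\mu .
\end{equation}
Let $P$ be the characteristic polynomial of $A$. Since $P(A)=0$, triangularization gives
\[
\int|P|^2d\mu_{X_N}\le\frac1N\|P(Q_N)\|_F^2\longrightarrow0 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Every limit point of $\mu_{X_N}$ is therefore supported on the eigenvalues of $A$. Its weights are fixed by Eq.~(\ref{moments}), applied to interpolation polynomials. Thus $\mu_{X_N}\to\mu$ along every such sequence, which proves convergence in probability.

Next, measures of this kind are dense in $\mathcal M_\tau$. Given $\mu\in\mathcal M_\tau$, take $n$ independent samples of $\mu$ together with their conjugates. Subtract their mean, and multiply them by $1-\varepsilon$. By the law of large numbers, for large $n$ the resulting points obey Eq.~(\ref{rules}). Their distribution is close to $\mu$ when $\varepsilon$ is small.

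Add four points $\pm y$, $\pm iy'$, with $y,y'\ge0$ chosen so that both inequalities in Eq.~(\ref{rules}) become equalities. This changes the distribution by $O(1/n)$ in total variation. The $2n+4$ points are the eigenvalues of a traceless real normal matrix $A$, built from blocks of order $2$. The normalized traces of $AA^T$ and $A^2$ are
\[
\frac{1+\tau}2+\frac{1-\tau}2=1\qquad\text{and}\qquad\frac{1+\tau}2-\frac{1-\tau}2=\tau .
\]
Hence $\Cov(A)=\Cov(\nu)$.

Let $A$ run through such approximations sufficiently slowly with $N$. This gives convergence to $\mu$. It also gives $\E\|X_N\|=o(N)$, since $\E\|X_N\|=O(\sqrt N)$ for each fixed $A$.
\end{proof}

\section{Comments}\label{sec8}

We return to the extensions proposed by DA. Non-symmetric sign matrices, and antisymmetric ones ($\tau=-1$), are covered directly by Theorem~\ref{thm2}. In the rest of this section a sign matrix is symmetric, with zero diagonal and off-diagonal elements $\pm1$. The set $\mathcal M_1$ consists of the laws on $\R$ with mean zero and variance at most $1$. Let $\mathbf J$ be the matrix of ones.

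\begin{corollary}[Unequal probabilities]
Fix $0<p<1$. The limiting AEDs of random sign matrices in which each off-diagonal element equals $+1$ with probability $p$ are exactly the laws on $\R$ with mean zero and variance at most $4p(1-p)$.
\end{corollary}

\begin{proof}
These matrices are exactly those of the form $2\sqrt{p(1-p)}\,X+(2p-1)(\mathbf J-I)$, where $X$ is a $\nu$-ensemble for a centered two-point law with $\tau=1$. After division by $\sqrt N$, the second term is a rank one matrix plus a matrix of vanishing norm. By interlacing, it does not change weak limits.
\end{proof}

A little independence does not restore the semicircle.

\begin{corollary}[Limited independence]
Every $\mu\in\mathcal M_1$ is the limiting AED of random sign matrices in which any three elements above the diagonal are independent and unbiased. This is false with ``four'' in place of ``three''.
\end{corollary}

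\begin{proof}
Take $X_N$ from Theorem~\ref{thm2}(ii). The mean $\theta$ of the product of the signs around a triangle is $\E\Tr X_N^3/[N(N-1)(N-2)]$. It tends to zero, because $|\Tr X_N^3|\le N^2\|X_N\|$.

With probability $|\theta|/(1+|\theta|)$, replace $X_N$ by $-\mathrm{sgn}(\theta)(\mathbf J-I)$. The mean around each triangle is now zero, and the limiting AED is unchanged. Then conjugate by a diagonal matrix of independent uniform signs. This preserves the spectrum and the products around triangles. Any other set of one, two or three edges has a vertex of odd degree, so its product now has mean zero too. This is triplewise independence.

With fourwise independence, $\E\Tr X^3=0$ and $\E\Tr X^4\le2N^3$. Every limiting AED then has third moment zero, which excludes some members of $\mathcal M_1$.
\end{proof}

With several types of disorder, binary elements do impose a constraint, and Theorem~\ref{thm1} shows that it is the only one.

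\begin{corollary}[Several sign matrices]
Let $A^1,\dots,A^k$ be traceless real symmetric matrices of order $m$. There are $k$-tuples of random sign matrices satisfying Eq.~(\ref{main}), with $R_N$ bounded and of order $o(N)$, if and only if the matrix $\big(m^{-1}\Tr A^lA^{l'}\big)_{l,l'}$ is a convex combination of the matrices $\epsilon\epsilon^T$, $\epsilon\in\{\pm1\}^k$.
\end{corollary}

\begin{proof}
For sign matrices, the matrix with entries $\Tr X^lX^{l'}/[N(N-1)]$ is an average of matrices $\epsilon\epsilon^T$. Under Eq.~(\ref{main}) it converges in probability to the stated matrix. Conversely, a convex combination defines a law for $\epsilon$. Multiply $\epsilon$ by an independent uniform sign to center it, and apply Theorem~\ref{thm1} to the law of $(\epsilon;\epsilon)$.
\end{proof}

Thus any two traceless symmetric matrices of unit variance can be approximated together. Three with mutual correlations $-1/2$ cannot, since $\epsilon_1\epsilon_2+\epsilon_1\epsilon_3+\epsilon_2\epsilon_3\ge-1$.

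Theorem~\ref{thm2} also tells which densities are accessible to the rare fluctuations of Wigner's original ensemble, with independent signs. If $\mu\in\mathcal M_1$, every weak neighborhood of $\mu$ contains $\mu_X$ for some sign matrix $X$ of each large order. Its probability is then at least $2^{-N(N-1)/2}$. If $\mu\notin\mathcal M_1$, some neighborhood has probability zero. On the scale $N^2$, the cost of a density is therefore at most $(\ln2)/2$ on $\mathcal M_1$, and infinite outside it. For the GOE, in contrast, every density with a delta peak has infinite cost \cite{BAG}.

Similarly, for every bounded continuous potential $V$,
\begin{equation}
\lim_{N\to\infty}\ \min_{X\ \mathrm{sign}}\ \frac1N\Tr V\Big(\frac X{\sqrt N}\Big)=\min_{\mu\in\mathcal M_1}\int V\,d\mu .
\end{equation}
This gives, for such potentials, the ground state energy of binary matrix models of the kind introduced as models of glasses in \cite{CKPR}.

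\section{Conclusions}\label{sec9}

We have determined all large $N$ limits of the AED which are compatible with a given centered, bounded distribution of the off-diagonal matrix elements, the diagonal being zero. They are the conjugation invariant measures obeying the sum rules of Eq.~(\ref{rules}). At leading order, binary elements therefore exclude no density that continuous elements with the same covariance would allow. Theorem~\ref{thm1} extends this to the joint structure of several matrices, up to repetition, rotation and a block of negligible size.

Two questions are left open. The first is the finite size effect itself. The orders produced by our construction are extremely large, and we do not know whether the error in Eq.~(\ref{main}) can be made to decay as a power of $N$. The second is to count the sign matrices near a given $\mu\in\mathcal M_1$. We have shown that they exist at every large order, but we have not determined their entropy.

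\vskip0.4cm
\noindent{\bf Appendix. On the density of the group $\mathcal G_n$}
\vskip0.2cm

Let $n\ge5$. All Hadamard matrices of order $4$ are related by signed permutations of rows and columns, and $2I-\mathbf J$ is one of them. By Eq.~(\ref{gate}), the group $\mathcal G_n$ therefore contains $(I-\mathbf J/2)\oplus I_{n-4}$. This is the reflection in the unit vector $\frac12(1,1,1,1,0,\dots,0)$. Permuting coordinates, $\mathcal G_n$ also contains the reflection in $\frac12(0,1,1,1,1,0,\dots,0)$.

The two vectors have inner product $3/4$. The product of the reflections is thus a rotation by an angle $\phi$ with $2\cos\phi=1/4$. This number is not an algebraic integer, so the rotation has infinite order.

The closure of $\mathcal G_n$ is then an infinite compact Lie group. Its Lie algebra contains an antisymmetric matrix $\Omega$ with some $\Omega_{ij}\ne0$, and it is invariant under conjugation by signed permutations. Average $D_{ii}D_{jj}\,D\Omega D$ over all diagonal sign matrices $D$. The result is $\Omega_{ij}(e_ie_j^T-e_je_i^T)$, where the $e_i$ are the coordinate vectors. Permuting coordinates gives a basis of the antisymmetric matrices. The closure therefore contains $SO(n)$. It also contains a reflection, so it is $O(n)$.

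\end{document}
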